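# A Short Proof of the Hardness of Distribution-Aware Worker Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—The worker selection problem asks for a set of crowd workers whose pooled answers have the least Kullback-Leibler (KL) divergence from an expected distribution. Fan, Wei, Zhang, Yang, and Du state that this problem is NP-complete. Their proof shows that it is hard to decide whether the divergence can be zero, and most of its effort goes into controlling how many workers are selected. We prove that this decision problem is NP-complete by a direct reduction from Subset Sum, in which the number of selected workers is irrelevant and correctness follows from one identity. The reduction uses two attribute values, the uniform expected distribution, and workers who always answer. We also treat arbitrary divergence thresholds, whose membership in NP the original proof does not address. That version is NP-complete when the attribute domain has bounded size or the expected distribution has a common denominator given in unary. Without such a restriction, it belongs to NP if and only if comparing products of integer powers does, a question we leave open.

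**Index Terms**—Crowdsourcing, worker selection, KL divergence, NP-completeness, Subset Sum

## 1 INTRODUCTION

A requester who collects entities from the crowd often cares about their proportions. A list of restaurants, for instance, should cover the districts of a city evenly, although each worker knows some districts better than others. Fan et al. [1] handle such requirements by estimating a distribution for each worker and then choosing the workers whose pooled distribution is closest to the expected one. Their main theoretical result [1, Theorem 2] is that this *worker selection problem* is NP-complete.

The obstacle to a reduction from Subset Sum is that pooling produces an *average*, whose denominator depends on the selected set. Fan et al. overcome it by forcing the denominator to take a known value. They pass to a fixed-size variant of Subset Sum, build an instance for every size $k$, and add a worker who dominates the others on one attribute value. Three estimates then exclude the sets that omit this worker, the sets with at most $k$ workers, and the sets with at least $k+2$ workers.

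Our observation is that the denominator need not be controlled, because an average is zero exactly when the sum is zero. We therefore encode each number as a *deviation* from the expected distribution, and the target as a deviation in the opposite direction. The fixed-size problem and all three estimates disappear. Centering an average and appending a negated target are both folklore devices, and our contribution is to apply them here.

The paper contains the following results.

1. We give a short proof that deciding whether the optimal divergence is zero is NP-complete, so that finding an optimal worker set is NP-hard. As in [1], the hard instances have two attribute values and workers who always answer. In addition, their expected distribution is fixed and uniform (see Section 3).

2. We examine arbitrary divergence thresholds. We prove NP-completeness for bounded domains and for expected distributions with a unary common denominator. We also show that unrestricted membership in NP is equivalent to a question in arithmetic, which we do not resolve (see Section 4). The first result does not depend on this part.

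## 2 OVERVIEW OF WORKER SELECTION

Section 2.1 recalls the model of [1], and Section 2.2 states the computational problem. Input numbers are rational and written in binary unless we say otherwise. Logarithms are natural.

### 2.1 Crowd Model

An attribute has a value domain $\Omega=\{a_1,\dots,a_n\}$ and an expected distribution $\Psi=(\psi_1,\dots,\psi_n)$. Each worker $w_j$ in a set $W$ is described by a probability vector $(p^j_1,\dots,p^j_n,p^j_\#)$. Here $p^j_i$ is the probability of submitting an entity with value $a_i$, and $p^j_\#$ is the probability of submitting nothing.

We identify a set of workers with its set $J$ of indices, and call it *feasible* if some $j\in J$ has $p^j_\#<1$. The entity distribution $\Phi^J$ of a feasible set is

$$\phi^J_i=\frac{\sum_{j\in J}p^j_i}{\sum_{j\in J}(1-p^j_\#)},\qquad i=1,\dots,n. \tag{1}$$

If all workers always answer, every nonempty set is feasible and (1) is the plain average over $J$. The quality of $J$ is measured by

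$$D_{KL}(\Psi\,\|\,\Phi^J)=\sum_{i:\,\psi_i>0}\psi_i\log\frac{\psi_i}{\phi^J_i},$$

which is $+\infty$ if $\phi^J_i=0<\psi_i$ for some $i$. By Gibbs' inequality [2, Theorem 2.6.3],

$$D_{KL}(\Psi\,\|\,\Phi^J)\ge 0,\quad\text{with equality if and only if }\Phi^J=\Psi. \tag{2}$$

### 2.2 Problem Formulation

**Definition 1 (Worker Selection).** The input consists of $\Psi$ and the workers' probability vectors. The *optimization version* asks for a feasible set $J$ minimizing $D_{KL}(\Psi\,\|\,\Phi^J)$. The *decision version* asks whether this minimum is zero.

Fan et al. define only the optimization version. The decision version above is the question that their reduction answers from an optimal set [1, Lemma 2].

**Example 1.** Let $\Psi=(\frac12,\frac12)$, and take two workers with vectors $(\frac12,0,\frac12)$ and $(\frac14,\frac34,0)$. Individually they have divergences $+\infty$ and $\frac12\log\frac43$. Together they have entity distribution $(\frac12,\frac12)$, so the minimum is zero.

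## 3 HARDNESS OF WORKER SELECTION

We prove the main theorem in Section 3.1 and note two by-products in Section 3.2.

### 3.1 A Direct Reduction

**Theorem 1.** *The decision version of worker selection is NP-complete, and the optimization version is NP-hard. Both statements remain true when $n=2$, $\Psi=(\frac12,\frac12)$, and $p^j_\#=0$ for every worker.*

The reduction starts from the following NP-complete problem [3], [4, Problem SP13].

**Definition 2 (Subset Sum).** Given positive integers $s_1,\dots,s_m$ and $t$, decide whether $\sum_{j\in I}s_j=t$ for some $I\subseteq\{1,\dots,m\}$.

Put $s_0=-t$ and $M=4\max_{0\le j\le m}|s_j|$. Let $\Psi=(\frac12,\frac12)$, and create workers $w_0,\dots,w_m$ with

$$p^j_1=\frac12+\frac{s_j}{M},\qquad p^j_2=\frac12-\frac{s_j}{M},\qquad p^j_\#=0. \tag{3}$$

These are probability vectors, and they can be computed in polynomial time. Intuitively, $w_0$ leans toward $a_2$ by $t$ units, and every other $w_j$ leans toward $a_1$ by $s_j$ units. A set of workers is balanced when these biases cancel.

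**Lemma 1.** *Some nonempty set $J$ of these workers has $\Phi^J=\Psi$ if and only if the Subset Sum instance has a solution.*

**Proof.** For every nonempty $J\subseteq\{0,\dots,m\}$, averaging (3) gives

$$\phi^J_1=\frac12+\frac{1}{M|J|}\sum_{j\in J}s_j .$$

Thus $\Phi^J=\Psi$ if and only if $\sum_{j\in J}s_j=0$. Since $s_1,\dots,s_m$ are positive, this holds if and only if $J=\{0\}\cup I$ for some $I\subseteq\{1,\dots,m\}$ with $\sum_{j\in I}s_j=t$. ∎

**Proof of Theorem 1.** By (2) and Lemma 1, the decision version is NP-hard. It is in NP for arbitrary inputs, because we can guess $J$, evaluate (1) in exact rational arithmetic, and check that $\Phi^J=\Psi$ in polynomial time. The same check applied to an optimal set solves the decision version, so the optimization version is NP-hard. ∎

**Example 2.** Take $(s_1,s_2,s_3)=(1,2,4)$ and $t=5$, so that $M=20$. Workers $w_0,\dots,w_3$ submit value $a_1$ with probabilities $\frac5{20},\frac{11}{20},\frac{12}{20},\frac{14}{20}$. The solution $1+4=5$ corresponds to $J=\{0,1,3\}$, for which $\phi_1^J=\frac{5+11+14}{60}=\frac12$.

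### 3.2 Discussion

*Approximation.* An algorithm with any finite multiplicative guarantee on the divergence must return a set of divergence zero whenever one exists. By Theorem 1, no such algorithm runs in polynomial time unless P = NP.

*Small Numbers.* Wojtczak [5, Corollary 2] proved that Subset Sum over the nonnegative rationals is NP-complete even when all numerators and denominators are written in unary. Zero items can be discarded and a zero target is trivial, so we may take all the numbers to be positive. Lemma 1 does not use integrality, and it applies equally with $M=4\lceil\max_j|s_j|\rceil$. If $s_j$ has denominator $v_j$, the probabilities of $w_j$ are multiples of $1/(v_jM)$. Hence Theorem 1 also holds when every numerator and denominator in the input is written in unary.

## 4 EXTENSION TO ARBITRARY THRESHOLDS

An optimization problem can also be turned into a decision problem by supplying a bound on the objective. Hardness of that version is immediate from Theorem 1, but membership in NP needs care because the objective contains logarithms. We write the bound as a logarithm too, so that the choice of base does not matter.

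**Definition 3 (Threshold Version).** Given a worker selection instance and a rational $r>0$, decide whether $D_{KL}(\Psi\,\|\,\Phi^J)\le\log r$ for some feasible $J$.

**Definition 4 (Power Comparison).** Given positive integers $u_1,\dots,u_g$, $b_1,\dots,b_g$, $v_1,\dots,v_h$, and $d_1,\dots,d_h$ in binary, decide whether $\prod_i u_i^{b_i}\ge\prod_i v_i^{d_i}$.

**Theorem 2.** *The threshold version is NP-hard. Moreover:*

1) *It is NP-complete if a common denominator of $\psi_1,\dots,\psi_n$ is supplied in unary.*
2) *It is NP-complete if $n\le c$, for any fixed constant $c\ge2$.*
3) *Without restrictions, it is NP-complete if and only if Power Comparison is in NP.*

Part 1 covers uniform expected distributions on domains of any size, as well as distributions given in whole percentages. Part 2 relies on a consequence of the theory of linear forms in logarithms: Power Comparison is decidable in polynomial time when $g$ and $h$ are fixed. This is proved by Etessami, Stewart, and Yannakakis [6, Proposition 3.7], who attribute the observation to Shub.

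**Proof.** The case $r=1$ is the decision version. The instances in Theorem 1 have $n=2$ and $\Psi=(\frac12,\frac12)$, so hardness holds in all three settings.

For membership, guess a feasible $J$, compute $\Phi^J$, and reject if the divergence is infinite. Let $q$ be a common denominator of $\Psi$ of polynomial bit length, namely the supplied one in Part 1. Multiplying the threshold condition by $q$ and exponentiating turns it into

$$\prod_{i:\,\psi_i>0}\left(\frac{\psi_i}{\phi^J_i}\right)^{q\psi_i}\le r^q. \tag{4}$$

The exponents $q\psi_i$ are positive integers with sum $q$. If $q$ is given in unary, both sides can be multiplied out in polynomial time, which proves Part 1. In general, clearing denominators makes (4) an instance of Power Comparison with at most $n+1$ factors on each side. This proves Part 2 and the "if" direction of Part 3.

For the converse, divide by the right-hand side to write a Power Comparison instance as $\prod_{i=1}^n\alpha_i^{e_i}\ge1$, with positive rationals $\alpha_i$ and positive integers $e_i$. Put

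$$q=\sum_i e_i,\qquad \psi_i=\frac{e_i}{q},\qquad r=\sum_i\psi_i\alpha_i ,$$

and create a single worker with $p_i=\psi_i\alpha_i/r$ and $p_\#=0$. The only feasible set has divergence

$$\sum_i\psi_i\log\frac r{\alpha_i}=\log r-\frac1q\log\prod_i\alpha_i^{e_i}.$$

This is at most $\log r$ exactly when $\prod_i\alpha_i^{e_i}\ge1$. Power Comparison therefore has a polynomial-time many-one reduction to the threshold version, and it is in NP if that version is. ∎

We do not know whether Power Comparison is in NP. It is in P if the Lang-Waldschmidt conjecture holds [6, Proposition 3.7]. As the last reduction shows, this difficulty arises already with one worker, where there is nothing to select.

## 5 RELATED WORK

The closest work is that of Fan et al. [1], to whom the model and the hardness theorem are due. We retain several of their ideas: starting from Subset Sum, using two attribute values, adding one extra worker, and reading off the answer from the equality case of the divergence. The proofs differ in the role of the extra worker. In [1], the target is encoded in the expected distribution, and the extra worker fixes the size of the selected set. Here the extra worker carries the target, which leaves the expected distribution constant and the size free. We know of no other published proof for this problem.

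Similar selection problems arise in federated learning. Zhang et al. [7, Appendix B.3] show that choosing clients with a class-balanced pooled dataset is NP-hard, by a reduction from Partition with two classes and a case distinction on parity. Li et al. [8] give a hardness result for choosing devices to match a global class distribution. Both prescribe how many participants are selected, so the variable denominator that complicates [1] is not their concern.

Subset problems involving averages have also been studied for their own sake, for example by Elkind and Orlin [9]. The passage from Subset Sum to its zero-sum form, and the equivalence of a prescribed average with a zero sum of deviations, are standard, and we claim no novelty for either. The deeper results of [5] and [6] enter only in Sections 3.2 and 4, and are not needed for Theorem 1.

## 6 CONCLUSION

Encoding numbers as deviations from the expected distribution reduces the hardness of worker selection to one identity. It shows that deciding whether zero divergence is attainable is NP-complete, and that optimal selection is NP-hard, already for the uniform distribution on two values. With arbitrary thresholds, the problem is NP-complete for bounded domains and for expected distributions with a unary common denominator. Its unrestricted membership in NP is equivalent to that of Power Comparison, which we leave open.
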